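# Temperature Thresholds for InfoNCE: Global Convergence, Spurious Minima, and a Provable Benefit of Annealing

Claude

*Autonomous unpublished manuscript*

## Abstract

The population InfoNCE loss is minimized by aligned, uniformly distributed embeddings. We ask whether local optimization finds them when the number $N$ of free embeddings far exceeds the dimension $d$. For every $d\ge2$ and every inverse temperature $\beta$ up to about $\sqrt{2d}$, all second-order critical points are aligned and uniform up to an excess loss $O(1/N)$. Langevin dynamics approach this optimum from any initialization, in polynomial time that does not depend on $N$. After such a warm phase, the temperature can be lowered to any fixed target at any speed. The threshold is optimal up to a factor $O(\sqrt{\log d})$: for every $A>1$ and infinitely many $d$, the loss at $\beta=A\sqrt{d\log d}$ has spurious local minima whose excess loss persists as $N\to\infty$. Started from these minima, annealing is exponentially faster than training at the target temperature. The main tool is a new inequality of log-Sobolev type for the softmax denominator.

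## 1 Introduction

Contrastive methods learn a representation by asking each example to identify its positive partner among all other examples [15]. Let $Z=(z_1,\dots,z_N)$ be unit vectors in $\mathbb R^d$, grouped into positive pairs $\{i,i'\}$. At inverse temperature $\beta$, the InfoNCE loss is

$$
\mathcal L_\beta(Z)=\frac1N\sum_{i=1}^N\Big[-\beta\,z_i\cdot z_{i'}+\log\sum_{l\ne i}e^{\beta z_i\cdot z_l}\Big].\tag{1}
$$

Wang and Isola [16] identified the minimizers of its large-sample limit: partners coincide, and the embeddings are uniform on the sphere. Whether training reaches these minimizers is a separate question, and it motivates temperature schedules [11].

Chaudhry [4] approaches this question through classical simulated annealing [10], arguing for logarithmic schedules whose rate is set by the largest energy barrier. That barrier is assumed rather than computed. Moreover, the minimizers of the limiting potential in [4] include total collapse, so reaching them does not imply uniformity. Benign-landscape theorems for free features require the dimension to exceed the number of classes [2, 17], which here is $N/2$. Calder and Lee [3] study the local stability of particular uniform and clustered embeddings. Chizat [6] proves convergence of mean-field annealing for convex functionals, with logarithmically decaying noise.

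The closest positive results concern quadratic interaction energies. Lin and Rigollet [13] prove global convergence of their Wasserstein gradient flows, using the fact that the negative Laplacian of a spectrally nonnegative kernel is again positive semidefinite. This mechanism appears earlier in E, Ma and Wu [7]. It works at every temperature, but it does not cover the logarithm in (1), which weights each anchor by the inverse of its own partition function.

We show that this logarithm creates a temperature threshold near $d^{-1/2}$. Above the threshold, local optimization finds the Wang–Isola optimum. Slightly below it, spurious minima exist for arbitrarily large samples. A schedule that spends polynomial time above the threshold succeeds, whatever its later cooling rate.

## 2 Theoretical Framework

### 2.1 Alignment and Uniformity as an Excess Loss

Let $d\ge2$ and let $\sigma$ be the uniform probability measure on $S^{d-1}$. For a probability measure $\mu$ on the sphere, put

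$$
M=\int e^{\beta x\cdot y}d\sigma(y),\quad k(x,y)=\frac{e^{\beta x\cdot y}}M,\quad K\mu=\int k(\cdot,y)\,d\mu(y),\quad F(\mu)=\int\log K\mu\,d\mu .
$$

The functional $F$ is nonnegative and vanishes only at $\sigma$ [16]. Up to sign and an additive constant, it is the similarity-sensitive entropy of Leinster and Cobbold [12]. With $\mu_Z=\frac1N\sum_i\delta_{z_i}$, define

$$
\mathcal E_\beta(Z)=\underbrace{\frac\beta N\sum_i(1-z_i\cdot z_{i'})}_{\text{misalignment}}+\underbrace{F(\mu_Z)}_{\text{non-uniformity}} .
$$

For fixed $d$ and $\beta$, compactness shows that $\mathcal E_\beta\to0$ exactly when the empirical law of the pairs $(z_i,z_{i'})$ converges to the law of $(x,x)$ with $x\sim\sigma$. The same quantity measures the optimization error.

**Proposition 1 (Excess Loss).** For all $\beta>0$ and all $Z$,
$$
\big|\mathcal L_\beta(Z)-\min\mathcal L_\beta-\mathcal E_\beta(Z)\big|\le(2\beta+4)\,e^\beta/N .
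$$

### 2.2 The Langevin Model and the High-Temperature Range

As in [4], the embeddings themselves are the optimization variables. Write $U=N\mathcal L_\beta$, so that the speed of an individual embedding does not vanish as $N$ grows. On $(S^{d-1})^N$ we consider

$$
dZ_t=-\nabla U(Z_t)\,dt+\sqrt{2\varepsilon}\,dW_t,\qquad 0<\varepsilon\le1,\tag{2}
$$

where derivatives and Brownian motion are Riemannian. The model of [4] ties the noise level to $\beta$. We keep $\varepsilon$ separate in order to isolate the effect of the softmax temperature. Set

$$
\beta_d=\sqrt{\max\{d-1,\;2d-6\}} .
$$

Unless stated otherwise, $C$ denotes a positive quantity bounded by a universal polynomial in $d$ and $1/\beta$. It never depends on $N$, $\varepsilon$, $t$ or the initialization.

## 3 Main Convergence Guarantees

### 3.1 The Landscape at High Temperature

**Theorem 2 (Stable Points Are Aligned and Uniform).** Let $0<\beta\le\beta_d$. If $\nabla\mathcal L_\beta(Z)=0$ and $\nabla^2\mathcal L_\beta(Z)\succeq0$, then
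$$
\mathcal E_\beta(Z)\le Ce^\beta/N .
$$

The scale $e^\beta$ for the sample size is necessary. In this range $K\mu_Z(z_i)\ge e^{\beta-1}/N$, so every configuration has $\mathcal E_\beta\ge\log(e^{\beta-1}/N)$.

For $d=128$ the hypothesis holds at all temperatures $1/\beta\ge0.064$. This includes the values $0.1$ and $0.07$ used in that dimension by SimCLR [5] and MoCo [8], although our constants are too crude for numerical predictions.

### 3.2 Finite-Time Convergence Rate

**Theorem 3 (Polynomial-Time Global Convergence).** Let $0<\beta\le\beta_d$. For every initial law and every $t\ge2$, the solution of (2) satisfies
$$
\mathbb E\,\mathcal E_\beta(Z_t)\le C\Big(\frac1{\varepsilon t}+\varepsilon\log\frac2\varepsilon+\frac{e^\beta}N\Big).
$$

For a given horizon $t$, the choice $\varepsilon=t^{-1/2}$ gives the bound $C(t^{-1/2}\log t+e^\beta/N)$, even from a collapsed start.

### 3.3 Annealing to an Arbitrary Temperature

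**Theorem 4 (Cooling at Any Rate).** Let $0<\beta_0\le\beta_d$ and $\beta_1\ge\beta_0$. There are $C',\vartheta>0$, depending only on $d,\beta_0,\beta_1$, with the following property. Run (2) from any initial law, with any smooth nondecreasing schedule $\beta(t)\le\beta_1$ that equals $\beta_0$ on $[0,T]$, where $T\ge2$. Then
$$
\sup_{t\ge T}\ \mathbb E\,\mathcal E_{\beta(t)}(Z_t)\le C'\Big(\frac1{\varepsilon T}+\varepsilon\log\frac2\varepsilon+\frac1N\Big)^{\vartheta}.
$$

### 3.4 Trapping at Low Temperature

The warm phase cannot be omitted.

**Theorem 5 (Spurious Minima).** Fix $A>1$. For infinitely many $d$, the following holds at $\beta=A\sqrt{d\log d}$ for all large multiples $N$ of some integer $N_0(d,A)$. There is a critical point $Z^*$ of $\mathcal L_\beta$ whose Hessian is positive definite modulo global rotations, and
$$
\mathcal E_\beta(Z^*)\ge\tfrac12d^{-3/4}.
$$

**Corollary 6 (Exponential Benefit of Annealing).** Take a large $d$ and the corresponding $\beta$ from Theorem 5, and any $e_0>0$. Fix a sufficiently large admissible $N$ and start (2) at $Z^*$. There is $c>0$ such that, as $\varepsilon\to0$:

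1. At fixed $\beta$, with probability tending to one, $\mathcal E_\beta(Z_t)\ge1/d$ for all $t\le e^{c/\varepsilon}$.
2. With a schedule rising from $\beta_d$ to $\beta$, and the same noise, $\mathbb E\,\mathcal E_\beta(Z_t)\le e_0$ at all times beyond $O(1/\varepsilon)$.

## 4 Geometric Analysis

The positive results rest on one inequality. Let $\Delta$ be the spherical Laplacian and define

$$
D(\mu)=-\frac1{d-1}\int\frac{\Delta K\mu}{K\mu}\,d\mu,\qquad \eta=\frac{\beta^2}{d-1}-\log M,\qquad\delta=1-e^{\eta-1}.
$$

**Theorem 7 (Dissipation Inequality).** If $\eta<1$, then every probability measure $\mu$ satisfies
$$
D(\mu)\ge\frac\delta{40}F(\mu).
$$
If $\beta\le\beta_d$, then $\eta<1$ and $\delta\ge1/(4d^2)$.

Along the heat flow, the derivative of $F$ is $-2(d-1)D-\int|\nabla\log K\mu|^2d\mu$. Theorem 7 therefore gives exponential decay of $F$, just as the log-Sobolev inequality does for entropy. It also applies to empirical measures.

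To use it, we average the Hessian over a family of directions, a device familiar from low-rank semidefinite programming [14]. The rotation fields $X^{pq}=x_p\partial_q-x_q\partial_p$ are divergence free, and they satisfy $\sum_{p<q}(X^{pq})^2=\Delta$ and $\sum_{p<q}(X^{pq}f)^2=|\nabla f|^2$. Let

$$
\Omega=\sum_{\{i,i'\}}\sum_{p<q}\big(X^{pq}_i+X^{pq}_{i'}\big)^2,\qquad\chi_i=\max\{-z_i\cdot z_{i'},\,0\}.
$$

Each field in $\Omega$ rotates one positive pair rigidly.

**Lemma 8 (Local Derivatives Control the Excess Loss).** If $\beta\le\beta_d$, there are positive constants $C_1,C_2,C_3\le C$ such that, for every $Z$,
$$
N\mathcal E_\beta(Z)\le C_1|\nabla U|^2-C_2\,\Omega U-C_3\sum_i\chi_i^2\Delta_iU+Ce^\beta .
$$

At lower temperature, the unequal weighting of anchors allows stable non-uniform states. The configuration in Theorem 5 consists of a nearly uniform bulk and a sparse population of hubs. Each bulk point is held in place by hubs that repel it from all sides, and each hub is held in the same way by the bulk. The mutual repulsion of the hubs would break this arrangement, but it is divided by their very large partition functions.

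## 5 Conclusion and Future Work

Spurious minima that persist as $N\to\infty$ are absent for $\beta\le\beta_d$ and can occur at $\beta=A\sqrt{d\log d}$. Annealing helps because it passes through the first regime, where no logarithmic schedule is needed.

Several questions remain. Our two thresholds differ by a factor of order $\sqrt{\log d}$. The minima we construct are highly structured and have small excess loss, and we do not claim that typical initializations reach them. The analysis treats free embeddings in continuous time, so neural encoders, mini-batches and two-tower losses lie outside its scope.

## Appendix A. Preliminaries for the Convergence Theorems

### A.1 Kernel Estimates

By the Funk–Hecke formula, $K$ acts on spherical harmonics of degree $\ell$ by
$$
\hat k_\ell=h_dh_{d+2}\cdots h_{d+2\ell-2}>0,\qquad h_d=\frac{I_{d/2}(\beta)}{I_{d/2-1}(\beta)}=\partial_\beta\log M,
$$
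with $\hat k_0=1$. The Bessel recurrence $1/h_d=d/\beta+h_{d+2}$ gives

$$
\frac\beta d\Big(1-\frac{\beta^2}{d(d+2)}\Big)\le h_d\le\frac\beta d,\qquad\frac{\beta^2}{2d}-\frac{\beta^4}{4d^2(d+2)}\le\log M\le\frac{\beta^2}{2d}.\tag{3}
$$

Let $j=-\Delta_xk/(d-1)$, with integral operator $J$. With $s=x\cdot y$,

$$
j=\theta k,\qquad\theta=\beta s-\frac{\beta^2}{d-1}(1-s^2)\ge\log k-\eta .\tag{4}
$$

The nonzero eigenvalues of $-\Delta$ are at least $d-1$. Hence the kernels $k-1$, $j$ and $r:=j-k+1$ are positive semidefinite.

Let $H$ be the reproducing kernel Hilbert space of $k$. Given a probability measure $\mu$, write

$$
\rho=K\mu,\qquad w=1/\rho,\qquad g=\sqrt w,\qquad W=\int w\,d\mu,\qquad\bar g=\int g\,d\mu .
$$

Unmarked integrals are against $\mu$ or $\mu\otimes\mu$. In double integrals, $f$ and $f'$ stand for $f(x)$ and $f(y)$. Since $k>0$ and $k-1$ is positive semidefinite,

$$
0\le\mathcal Q(f):=\tfrac12\iint k\,(f-f')^2=\int f^2\rho-\iint kff'\le\int f^2\rho-\Big(\int f\Big)^2.\tag{5}
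$$

In particular, $\mathcal Q(w)\le W(1-W)$ and $\mathcal Q(g)\le1-\bar g^2$. Thus $W\le1$, and

$$
F=1-W+\int\varphi\ge0,\qquad\text{where }\varphi:=\log\rho-1+w\ge0 .\tag{6}
$$

For $u\in H$, (5) gives $\int u^2w=\langle u,K(uw\mu)\rangle_H\le\|u\|_H(\int u^2w)^{1/2}$. Therefore

$$
\int u^2w\le\|u\|_H^2 .\tag{7}
$$

### A.2 Proof of Proposition 1 (Excess Loss)

Take $\mu=\mu_Z$ and put $\gamma=e^\beta/N$. The self-weights $\pi_i=e^\beta/\sum_le^{\beta z_i\cdot z_l}$ have average $\gamma W/M\le\gamma$. By definition,

$$
\mathcal L_\beta=\mathcal E_\beta-\Lambda+\log(NM)-\beta,\qquad\Lambda=-\frac1N\sum_i\log(1-\pi_i).\tag{8}
$$

We have $\log\frac1{1-\pi}\le\pi(1+\log\frac1{1-\pi})$ and $\frac1{1-\pi_i}\le1+e^{2\beta}$. Hence $0\le\Lambda\le(2\beta+2)\gamma$.

Place the $N/2$ pairs at independent uniform points, with partners coinciding. Then $\mathbb E\rho(z_i)\le1+2\gamma$, so Jensen's inequality gives $0\le\min\mathcal E_\beta\le2\gamma$. The claim follows from (8). ∎

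## Appendix B. Proofs of Main Convergence Results

### B.1 Proof of Theorem 7 (Dissipation Inequality)

**Part 1: Controlling the variance of $g$.** Put $V=W-\bar g^2$. Using (4) and minimizing over $k>0$, we get

$$
r+\lambda k\ge1-e^{\eta-\lambda}\qquad\text{for every real }\lambda .\tag{9}
$$

We have $D=\iint jw$, so $D-1+W=\iint rw$. Symmetrize, write $\frac12(w+w')=gg'+\frac12(g-g')^2$, and use $\iint rgg'\ge0$. This gives

$$
D\ge1-W+\tfrac12\iint r\,(g-g')^2.\tag{10}
$$

By (5),
$$
1-W\ge\frac{\mathcal Q(w)}W=\tfrac12\iint k\,(g-g')^2\frac{(g+g')^2}W .
$$
Insert this in (10), apply (9) with $\lambda=(g+g')^2/W$, and use $e^{-\lambda}\le1/(e\lambda)$:

$$
D\ge V-e^{\eta-1}\,\frac W2\iint\Big(\frac{g-g'}{g+g'}\Big)^2 .
$$

Hölder's inequality yields

$$
\bar g^6=\Big(\iint gg'\Big)^3\le\iint\frac{gg'}{(g+g')^2}\cdot\Big(\iint gg'(g+g')\Big)^2=W^2\bar g^2\iint\frac{4gg'}{(g+g')^2}.
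$$

Hence $\iint\big(\frac{g-g'}{g+g'}\big)^2\le1-\bar g^4/W^2\le2V/W$, and so $D\ge\delta V$.

Two further bounds follow. First, (10) and (9) with $\lambda=0$ give $1-\bar g^2\le D+e^\eta V$. Second, (9) with $\lambda=1$ gives $j\ge-1$, so $\iint jgg'=D-\frac12\iint j(g-g')^2\le D+V$. Since $e^\eta=e(1-\delta)$, we have shown

$$
V\le\frac D\delta,\qquad\mathcal Q(g)\le1-\bar g^2\le\frac{eD}\delta,\qquad\iint jgg'\le\frac{2D}\delta.\tag{11}
$$

**Part 2: Controlling the logarithm.** Let $\tau=(\rho-1)/(\rho+1)$, so that $w=(1-\tau)^2+w\tau^2$. Since $r$ is positive semidefinite and $r\ge1-e$ pointwise,
$$
\iint r\,(1-\tau)^2\ge\tfrac12\iint r\,(\tau-\tau')^2\ge(1-e)\int\tau^2 .
$$
By (4) and Jensen's inequality for $k\log k$, we have $w(x)\int r(x,y)\,d\mu(y)\ge\varphi(x)-1$. Therefore
$$
D\ge1-W+\int\tau^2\varphi-e\int\tau^2 .
$$
Also $(1-\tau^2)\varphi=4(\rho\log\rho-\rho+1)/(1+\rho)^2\le4\tau^2$. With (6), this gives $F\le D+(e+4)\int\tau^2$.

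Finally, $\tau=(1-g^2)/(1+g^2)$ satisfies $\tau^2\le\frac32(1-g)^2$. By (11),
$$
\int(1-g)^2=V+(1-\bar g)^2\le(1+e)D/\delta .
$$
Since $1+\frac32(e+4)(1+e)<40$, the inequality follows.

**Part 3: The temperature range.** By (3),
$$
\eta\le\frac{\beta^2(d+1)}{2d(d-1)}+\frac{\beta^4}{4d^2(d+2)} .
$$
This is at most $13/16$ if $\beta^2\le d-1$, and at most $1-\frac1d+\frac1{d+2}$ if $\beta^2\le2d-6$. In both cases $1-\eta\ge1/(2d^2)$, so $\delta\ge1/(4d^2)$. ∎

### B.2 Proofs of Lemma 8 and Theorem 2 (Stable Points)

Take $\mu=\mu_Z$, write $\operatorname{av}=\frac1N\sum_i$ and $c_i=z_i\cdot z_{i'}$, and note that $|\theta|\le\beta+2$. Subscripts denote evaluation at the corresponding embeddings.

Let $p_{il}$ be the softmax weights in (1), with $p_{ii}=0$. The weights that include the anchor are $p^\circ_{il}=w_ik_{il}/N$. They satisfy $\sum_l|p_{il}-p^\circ_{il}|=2\pi_i$ and $p_{ii'}\le2\pi_i$. For a symmetric array $\Theta$, symmetrization and (11) give

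$$
\Big|\frac1N\sum_{i,l}p_{il}\Theta_{il}-\frac1{N^2}\sum_{i,l}k_{il}g_ig_l\Theta_{il}\Big|\le\|\Theta\|_\infty\big(2\gamma+\mathcal Q(g)\big)\le C\|\Theta\|_\infty(D+\gamma).\tag{12}
$$

We also use $X^2\log f\le X^2f/f$, which holds for every vector field $X$.

**Rigid rotations.** The fields in $\Omega$ preserve every $c_i$. We have $\Omega k_{il}=-2(d-1)j_{il}$ if $l\notin\{i,i'\}$, and $\Omega k_{ii'}=0$. Hence

$$
\frac{\Omega U}N\le-2(d-1)\operatorname{av}\sum_{l\ne i,i'}p_{il}\theta_{il}\le-2(d-1)D+C\gamma .\tag{13}
$$

**Moving partners together.** Let $\xi_i=z_{i'}-c_iz_i$, so that $|\xi_i|^2=1-c_i^2$. Let $\Psi=K(g\mu)$. Applying (12) to $\Theta_{il}=\beta(\xi_i\cdot z_l+z_i\cdot\xi_l)$ gives
$$
\operatorname{av}\xi_i\cdot\nabla_iU\le-2\beta\operatorname{av}|\xi_i|^2+2\operatorname{av}g_i\,\xi_i\cdot\nabla\Psi(z_i)+C(D+\gamma).
$$
By (7), rotation invariance of $H$, and (11),
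$$
\int w|\nabla\Psi|^2\le\sum_{p<q}\|X^{pq}\Psi\|_H^2=\langle\Psi,-\Delta\Psi\rangle_H=(d-1)\iint jgg'\le CD .
$$
The Cauchy–Schwarz and Young inequalities now yield

$$
\operatorname{av}(1-c_i^2)\le C\big(|\nabla U|^2/N+D+\gamma\big).\tag{14}
$$

**Obtuse pairs.** Let $\mu_\chi=\operatorname{av}\chi_i^2g_i\delta_{z_i}$. We have $\Delta_ic_i=-(d-1)c_i$ and $\chi_i^2c_i=-\chi_i^3$. Applying (12) to $\Theta_{il}=(\chi_i^2+\chi_l^2)\theta_{il}$ gives
$$
\frac{\operatorname{av}\chi_i^2\Delta_iU}{d-1}\le-2\beta\operatorname{av}\chi_i^3-2\langle\mu_\chi,J(g\mu)\rangle+C(D+\gamma).
$$
Since $|j|\le(\beta+2)k$, the first inequality in (5) gives $\langle\mu_\chi,J\mu_\chi\rangle\le(\beta+2)\operatorname{av}\chi_i^4$. Use $\chi_i^4\le\chi_i^3$, Cauchy–Schwarz for $J$, and (11) to obtain

$$
\beta\operatorname{av}\chi_i^3\le-\frac{\operatorname{av}\chi_i^2\Delta_iU}{d-1}+C(D+\gamma).\tag{15}
$$

**Conclusion.** Splitting at $c_i=-1/2$ shows that $1-c_i\le2(1-c_i^2)+16\chi_i^3$. Thus (14) and (15) bound the misalignment, and Theorem 7 gives $F\le CD$. Eliminating $D$ with (13) proves Lemma 8.

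At a second-order critical point, $\nabla U=0$ and $X^2U\ge0$ for every field $X$. Theorem 2 follows. ∎

### B.3 Proof of Theorem 3 (Polynomial-Time Global Convergence)

We find a time at which the relative Fisher information is small, as in [1], and show that approximate second-order stationarity then holds on average.

Let $f_t$ be the density of $Z_t$ with respect to $\sigma^{\otimes N}$. It is smooth and positive for $t>0$. Put
$$
\mathcal G(t)=\mathbb E[\mathcal E_\beta-\Lambda](Z_t)+\frac\varepsilon N\operatorname{Ent}(f_t),\qquad v=\nabla U+\varepsilon\nabla\log f_t,
$$
where $\operatorname{Ent}(f)=\int f\log f\,d\sigma^{\otimes N}\ge0$. By (8) and the Fokker–Planck equation, $\mathcal G'=-\mathbb E|v|^2/N$.

**Part 1: An entropy bound.** Since $p_{li}\le e^{2\beta}/(N-1)$, we have $|\nabla_iU|\le L:=4\beta e^{2\beta}$. Let $t\ge1$ and $s=\varepsilon/(1+L^2)$. Compare $Z_t$ with the process whose drift is switched off on $[t-s,t]$. By Girsanov's theorem, the relative entropy of the first law with respect to the second is at most $sNL^2/(4\varepsilon)\le N/4$.

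The spherical heat kernel at time $\varepsilon s$ is at most
$$
\sum_\ell\binom{\ell+d-1}\ell e^{-\varepsilon s\ell}\le\Big(1+\frac1{\varepsilon s}\Big)^d,
$$
so the second law has density at most $(1+1/(\varepsilon s))^{Nd}$. Consequently,

$$
\operatorname{Ent}(f_t)\le CN\log(2/\varepsilon)\qquad(t\ge1).\tag{16}
$$

The oscillation of $\mathcal L_\beta$ is at most $4\beta$, so $\mathcal G(1)-\mathcal G(t)\le C$. For $t\ge2$ there is therefore a time $t_0\in[1,t]$ at which $\mathbb E|v|^2\le CN/t$.

**Part 2: Stationarity at $t_0$.** Integration by parts gives $\mathbb E|\nabla U|^2=\mathbb E[\nabla U\cdot v]+\varepsilon\,\mathbb E\sum_i\Delta_iU$. By (4), $\sum_i\Delta_iU\le CN$. Hence
$$
\mathbb E|\nabla U|^2\le\mathbb E|v|^2+C\varepsilon N .
$$
For a divergence-free field $X$ and a Lipschitz function $\chi$, integration by parts also gives
$$
\mathbb E[\chi^2X^2U]=\frac1\varepsilon\mathbb E\big[(\chi XU)^2-(\chi XU)(\chi\,X\!\cdot v+2\varepsilon X\chi)\big]\ge-\frac1{4\varepsilon}\mathbb E(\chi\,X\!\cdot v+2\varepsilon X\chi)^2 .
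$$
Sum this over the fields in $\Omega$ with $\chi=1$, and over the fields $X_i^{pq}$ with $\chi=\chi_i$. We obtain
$$
-\mathbb E\,\Omega U\le\frac{\mathbb E|v|^2}{2\varepsilon},\qquad-\mathbb E\sum_i\chi_i^2\Delta_iU\le\frac{\mathbb E|v|^2}{2\varepsilon}+2\varepsilon N .
$$
Lemma 8 now gives $\mathbb E\,\mathcal E_\beta(Z_{t_0})\le C(\frac1{\varepsilon t}+\varepsilon+\gamma)$. By (16),

$$
\mathcal G(t)\le\mathcal G(t_0)\le C\Big(\frac1{\varepsilon t}+\varepsilon\log\frac2\varepsilon+\gamma\Big).\tag{17}
$$

Since $\mathbb E\,\mathcal E_\beta(Z_t)\le\mathcal G(t)+C\gamma$, the theorem follows. ∎

### B.4 Proof of Theorem 4 (Cooling at Any Rate)

In this proof, constants may depend arbitrarily on $d,\beta_0,\beta_1$. The function $\phi(x)=x\log(2+1/x)$ is increasing and concave.

**Part 1: Sensitivity to temperature.** We claim that $|\partial_\beta F|\le C\phi(F)$ for $\beta\in[\beta_0,\beta_1]$. Put
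$$
m_p=\int y^{\otimes p}d(\mu-\sigma),\qquad S_a=\sum_{p\ge1}p^a\frac{\beta^p}{p!}|m_p|^2,\qquad u=\rho-1=\frac1M\sum_{p\ge1}\frac{\beta^p}{p!}\langle x^{\otimes p},m_p\rangle .
$$
Rotation invariance of $\sigma$ gives $\int\langle x^{\otimes p},m_p\rangle\,d\mu=|m_p|^2$. By Cauchy–Schwarz,
$$
|u|\le C\sqrt{S_0},\qquad|\partial_\beta u|\le C\sqrt{S_2},\qquad\Big|\int\partial_\beta u\Big|\le C\sqrt{S_0S_2}.
$$
Since $\partial_\beta F=\int(1-uw)\,\partial_\beta u$ and $w\le C$, we get $|\partial_\beta F|\le C\sqrt{S_0S_2}$.

As $|m_p|\le2$, we have $S_2\le P^2S_0+Ce^{-P}$ for every $P>0$. Taking $P=\log(2+1/S_0)$ yields $|\partial_\beta F|\le C\phi(S_0)$.

It remains to show that $S_0\le CF$. Write $1=w+uw$ and use (5), (6) and $u^2\le C\varphi$:
$$
\frac{S_0}M=\iint(k-1)\le2\iint(k-1)ww'+C\int u^2\le2(1-W)+C\int\varphi\le CF .
$$
This proves the claim. It follows that $\partial_\beta\mathcal E_\beta\le C\phi(\mathcal E_\beta)$.

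**Part 2: Integration along the schedule.** Define $\mathcal G$ with $\beta=\beta(t)$. Let $y=\mathcal G+C_0/N$, with $C_0$ large enough that $y\ge\mathbb E\,\mathcal E_{\beta(t)}+1/N$. We have $|\partial_\beta\Lambda|\le\operatorname{av}\sum_l|p_{il}-p^\circ_{il}|\le2\gamma$. Dissipation and Jensen's inequality therefore give
$$
y'\le\beta'(t)\,\mathbb E\,\partial_\beta(\mathcal E_\beta-\Lambda)\le C\beta'(t)\phi(y).
$$
Thus $\frac d{dt}\log\log(2+1/y)\ge-C\beta'(t)$. With $\vartheta=e^{-C(\beta_1-\beta_0)}$, this implies $2+1/y(t)\ge y(T)^{-\vartheta}$ for all $t\ge T$.

If $y(T)^\vartheta\le1/4$, then $y(t)\le2y(T)^\vartheta$. Otherwise $\mathcal E_{\beta(t)}\le4\beta_1\le16\beta_1y(T)^\vartheta$. In both cases, (17) at time $T$ finishes the proof. ∎

## Appendix C. Proofs of the Low-Temperature Results

### C.1 Proof of Theorem 5 (Spurious Minima)

Auxiliary letters are redefined in this proof. Choose $t\in(\frac12,1)$ with $A^2(t-\frac12)>\frac12$. Let $Q\to\infty$ through the primes, and put $m=\lceil\sqrt Q\rceil$ and $q=Q/m$. Let $d=BmQ$ be the least multiple of $mQ$ with $t^2A^2\log d\ge q$. Then
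$$
\kappa:=\beta^2/d=A^2\log d,\qquad q/\kappa\to t^2,\qquad m\asymp q\asymp\log d .
$$
By (3), $\log M=\kappa/2+o(1)$, and $\hat k_\ell\ge d^{-\ell/2}$ for $\ell\le3$ when $Q$ is large.

**Part 1: A two-coloured system of lines.** Choose a uniformly random $m$-element set $\mathcal C\subset\mathbb F_Q$. The *points* are the elements of $\mathcal C\times\mathbb F_Q$. The *lines* are the sets $\{(c,\theta c+v):c\in\mathcal C\}$. Colour each slope $\theta$ red or blue, independently and uniformly. With probability tending to one, the following hold uniformly.

- **(a)** The numbers $n_r,n_b$ of red and blue slopes are $(\frac12+o(1))Q$. Each point outside a line $L$ is joined to $(\frac12+o(1))m$ points of $L$ by lines of each colour.
- **(b)** For distinct points $j,l$, let $\mathbf A_{jl}$ be the $Q\times Q$ matrix indexed by lines $L\ni j$ and $L'\ni l$. Its entry is $1$ if $L\ne L'$ and they meet at a point other than $j,l$, and is $0$ otherwise. Then $\|\mathbf A_{jl}-\frac mQ\mathbf 1\mathbf 1^\top\|_{\rm op}=o(m)$.

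For (a), the $m-1$ joining lines have distinct slopes, so Hoeffding's inequality and a union bound apply.

For (b), write $j=(c_1,v_1)$ and $l=(c_2,v_2)$. Lines of slopes $\theta,\theta'$ through these points meet in a column $c\ne c_1,c_2$ exactly when
$$
\theta'-\theta=\frac{v_1-v_2}{c-c_1}\quad(c_1=c_2),\qquad\theta'-\theta_0=(\theta-\theta_0)\frac{c-c_1}{c-c_2}\quad(c_1\ne c_2).
$$
Here $\theta_0$ is the slope of the line through $j$ and $l$, and its row and column in $\mathbf A_{jl}$ vanish. So $\mathbf A_{jl}$ is a convolution on $\mathbb F_Q$ or on $\mathbb F_Q^*$, with trivial eigenvalue $m-O(1)$.

As $c$ ranges over $\mathbb F_Q\setminus\{c_1,c_2\}$, the displayed fraction takes every value in the group but one, each exactly once. The complete nontrivial character sums are therefore $O(1)$. Hoeffding's inequality also holds for sampling without replacement [9], so all the sums over $\mathcal C$ are $O(\sqrt{m\log Q})$. This proves (b). Fix a system satisfying (a) and (b).

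Give a uniformly random line of one colour independent uniform signs on its points, and let $\omega$ be a uniformly chosen signed point on it. Every vector-valued function $f$ of the signed line satisfies

$$
\mathbb E\big|\mathbb E[f\mid\omega]-\mathbb Ef\big|^2\le\frac3m\,\mathbb E|f|^2 .\tag{18}
$$

Indeed, on a uniform signed line of unrestricted slope, the signed points in different columns are pairwise independent. Averaging a centred function of $\omega$ along the line thus reduces its second moment by a factor of at least $m$. Conditioning on the colour costs a factor of at most $3$, and (18) follows by duality.

**Part 2: The critical point.** Split the $d$ coordinates into $B$ blocks, each a copy of the point set. Put $a=(Bm)^{-1/2}$ and $b=m^{-1/2}$, so that
$$
a^2=Q/d,\qquad a^2b^2=q/d,\qquad\beta ab=(t+o(1))\kappa .
$$
Define two laws on the sphere, using independent uniform signs.

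- A *bulk point* $x\sim\lambda$ has entries $\pm a$ on an independent uniform red line in every block, and zeros elsewhere.
- A *hub* $y\sim\nu$ has entries $\pm b$ on one uniform blue line in one uniform block, and zeros elsewhere.

The intersection of a fixed line with a random line of a given colour is empty, a single point, or the whole line. Its law is exchangeable and depends only on the two colours. Together with sign symmetry, this shows that $K\lambda$ and $K\nu$ are constant on each of the two supports, and that their spherical gradients vanish there.

We have $x\cdot y\in\{0,\pm ab\}$. Call the pair a *contact* if $x\cdot y=ab$. This has probability $1/(2q)$. Let
$$
R=K\nu(x)=K\lambda(y),\qquad R_0=\frac{e^{\beta ab}}{2qM}=d^{A^2(t-1/2)+o(1)}.
$$
Since $k\le1$ on non-contacts, $R_0\le R\le R_0+1$. By the choice of $t$, $\beta=o(R)$.

Choose a rational $\tau$ with $\alpha:=\tau R\in[d^{-3/4},2d^{-3/4}]$. Let $Z^*$ consist of coinciding pairs with empirical measure
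$$
\mu=\frac{\lambda+\tau\nu}{1+\tau}.
$$
This is possible for all multiples $N$ of some $N_0$. The denominators in (1) are constant on each family, and the gradients above vanish, so $Z^*$ is a critical point.

The value of $K\lambda$ on the bulk is $\rho_1=\langle\lambda,K\lambda\rangle\ge1$. Thus $K\mu\ge(1+\alpha)/(1+\tau)$ on the support of $\mu$. Since $\tau=o(\alpha)$, we get $\mathcal E_\beta(Z^*)\ge\frac12d^{-3/4}$.

**Part 3: The bulk potential has almost no negative curvature.** We have $K\lambda=M^{-1}\prod_{\rm blocks}\psi$, where $\psi(z)=\mathbb E\cosh(\beta z\cdot x_1)$ and $x_1$ is one block of a bulk point. Let $z$ also be a block of a bulk point. Then $|z|^2=1/B$, $\mathbb Ex_1x_1^\top=I/d$, and $|\beta z\cdot x_1|\le\beta/B=d^{-1/2+o(1)}$. Consequently,
$$
\nabla^2\psi\succeq\kappa I,\qquad\nabla\psi=\kappa'z\ \text{ with }\ 0\le\kappa'\le\kappa\cosh\tfrac\beta B,\qquad1\le\psi\le1+\tfrac\kappa{2B}\cosh\tfrac\beta B,
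$$
where these derivatives are Euclidean. Hence $\rho_1=1+o(1)$, and at bulk points the spherical Hessian satisfies

$$
\nabla^2K\lambda\succeq\rho_1\Big(\frac{\kappa-\kappa'}\psi-\frac{\kappa'^2}B\Big)I\succeq-d^{-1+o(1)}I .\tag{19}
$$

**Part 4: Reduction to contacts.** Move every embedding along a geodesic. Let $\xi$ be the velocity of a random bulk embedding $x$, and $\zeta$ that of a random hub embedding $y$. Embeddings at the same position may have different velocities. Since $\mathbb Exx^\top=I/d$, we can subtract a unique global rotation so that $\mathbb E\xi x^\top$ is symmetric. Assume this from now on.

With dots denoting derivatives at time zero, put
$$
\mathsf V=\mathbb E|\xi|^2+\mathbb E|\zeta|^2,\qquad u=K\dot\lambda,\qquad u_1=K\dot\nu .
$$
An inner product $s=x\cdot y$ has derivatives $\dot s=\xi\cdot y+x\cdot\zeta$ and $\ddot s=2\xi\cdot\zeta-s(|\xi|^2+|\zeta|^2)$.

Expectations involving both families are taken under the *contact law*, which is defined as follows. Choose a uniform signed coordinate $\omega=(i,\varsigma)$. Given $\omega$, sample $(x,\xi)$ and $(y,\zeta)$ independently, conditioned on $x_i=\varsigma a$ and $y_i=\varsigma b$.

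The matrices $d\,\mathbb E[yy^\top\mid x]$ and $d\,\mathbb E[xx^\top\mid y]$ are diagonal. Their entries equal $q$ on the support of the conditioning vector, and by (a) they equal $1+o(1)$ elsewhere. So $\mathsf V_*:=d\,\mathbb E(\xi\cdot y)^2+d\,\mathbb E(x\cdot\zeta)^2$ satisfies

$$
(1-o(1))\mathsf V\le\mathsf V_*\le q\mathsf V,\qquad\mathbb E\sum_j\xi_j^2x_j^2\le\frac{a^2}q\mathsf V_*=\frac md\mathsf V_* .\tag{20}
$$

Up to a constant, $(1+\tau)F=\int\log K(\lambda+\tau\nu)\,d(\lambda+\tau\nu)$. We differentiate twice.

For a hub anchor, the second derivative is at least $\beta$ times the softmax average of $\ddot s$. After averaging over hubs, the point selected by the softmax is distributed as a mixture of $\lambda$ and $\nu$. So hub anchors contribute at least $-4\beta\tau\mathsf V=-o(\alpha)\mathsf V$.

With $\rho_0=\rho_1+\alpha$, the bulk anchors contribute
$$
\frac1{\rho_0}\Big[\langle\lambda,K\lambda\rangle^{\cdot\cdot}+\tau\langle\lambda,K\nu\rangle^{\cdot\cdot}-\frac1{\rho_0}\int(u+\tau u_1)^2d\lambda\Big].
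$$
We bound the three terms in turn.

- By (19), $\langle\lambda,K\lambda\rangle^{\cdot\cdot}=2\|u\|_H^2+2\,\mathbb E\,\nabla^2K\lambda[\xi,\xi]\ge2\|u\|_H^2-o(\alpha)\mathsf V$.
- Separating the contacts gives $\langle\lambda,K\nu\rangle^{\cdot\cdot}\ge R_0\kappa\,\Gamma-2\beta\mathsf V$, where
$$
\Gamma=\mathsf V_*-(t+o(1))\mathsf V+2d\,\mathbb E(\xi\cdot y)(x\cdot\zeta)+2\sqrt{d/\kappa}\;\mathbb E\,\xi\cdot\zeta .
$$
- The same separation gives $\int u_1^2d\lambda\le2R^2\kappa\mathsf V_*+2\beta^2\mathsf V$. By (7), $\int u^2d\lambda\le\rho_1\|u\|_H^2$. Since $(u+\tau u_1)^2\le\frac32u^2+3\tau^2u_1^2$, the subtracted term is at most $\frac32\|u\|_H^2+o(\alpha)\mathsf V$.

Altogether,

$$
\rho_0(1+\tau)\ddot F\ge\tfrac12\|u\|_H^2+\tau R_0\kappa\,\Gamma-o(\alpha)\mathsf V .\tag{21}
$$

The first term controls the low moments of the bulk. Let $T_p=(\mathbb Ex^{\otimes p})^\cdot$, so that $T_1=\mathbb E\xi$ and $T_2=2\,\mathbb E\xi x^\top$. Take a symmetric tensor $S$ of order $p\le3$ and Frobenius norm one, and put $P=\langle S,x^{\otimes p}\rangle$. Then $\langle S,T_p\rangle=\langle u,P-\int P\,d\sigma\rangle_H$.

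The top harmonic component of $P$ has squared $L^2(\sigma)$ norm at most $p!/d^p$. For $p=3$ there is also a linear component $\frac3{d+2}\operatorname{tr}(S)\cdot x$, of squared norm at most $9/d^2$. Dividing by $\hat k_\ell\ge d^{-\ell/2}$ gives $|T_p|^2=O(d^{-p/2})\|u\|_H^2$. Therefore

$$
\mathsf T:=d|T_1|^2+d|T_2|^2+d^2|T_3|^2=O(\sqrt d)\,\|u\|_H^2 .\tag{22}
$$

**Part 5: The cross terms.** Call a quantity *negligible* if its absolute value is at most $o(1)\mathsf V_*+d^{o(1)}\mathsf T$, uniformly in $N$ and in the velocities. If $X^2$ is negligible and $Y^2=O(\mathsf V_*)$, then $XY$ is negligible. We show that the last two terms of $\Gamma$ are negligible.

*Block means.* Let $I$ be the block containing $\omega$. It is independent of $(x,\xi)$. Put $v_I=\mathbb E[\zeta\mid I]$, and first replace $\zeta$ by $v_I$ in the two terms. The second becomes $2\sqrt{d/\kappa}\,T_1\cdot\mathbb E\zeta$, which is negligible.

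For the first, $\mathbb E[y\mid x,I]=\frac b{ma}x_I$, where $x_I$ is the restriction of $x$ to block $I$. With $P(x)=\sum_I|x_I|^2\,x\cdot v_I$, we get
$$
2d\,\mathbb E(\xi\cdot y)(x\cdot v_I)=2dab\sum_I\mathbb E(\xi\cdot x_I)(x\cdot v_I)=dab\,\big(\mathbb E\,\xi\cdot\nabla P-T_1\cdot\mathbb E\zeta\big).
$$
The coefficient tensor of $P$ has squared norm at most $d\mathsf V$. So this expression is at most $\sqrt{q\mathsf V}\,(d|T_3|+\sqrt d|T_1|)$ in absolute value, which is negligible.

For the rest of Part 5, let $\zeta$ denote $\zeta-v_I$. It still satisfies $\mathbb E|\zeta|^2\le\mathsf V$ and $d\,\mathbb E(x\cdot\zeta)^2=O(\mathsf V_*)$.

*Conditional means.* Put $\bar\xi=\mathbb E[\xi\mid\omega]$ and $\bar\zeta=\mathbb E[\zeta\mid\omega]$. At $\omega=(i,\varsigma)$,
$$
\bar\xi=d\,\mathbb E_\lambda\big[\xi(x_i^2+\varsigma ax_i)\big],\qquad\mathbb E_\lambda\xi_jx_i^2=(T_3)_{iij}-2\,\mathbb E_\lambda\xi_ix_ix_j .
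$$
Bessel's inequality gives $\sum_j(\mathbb E_\lambda\xi_ix_ix_j)^2\le\mathbb E_\lambda\xi_i^2x_i^2/d$. Also $\bar\xi_i=d\big((T_3)_{iii}/3+\varsigma a(T_2)_{ii}/2\big)$. With (20) and (18), these imply

$$
d\,\mathbb E|\bar\xi|^2\le8m\mathsf V_*+d^{o(1)}\mathsf T,\qquad d\,\mathbb E\bar\xi_i^2\le d^{o(1)}\mathsf T,\qquad\mathbb E|\bar\zeta|^2\le\frac{3\mathsf V}m .\tag{23}
$$

Since $\mathbb E\,\xi\cdot\zeta=\mathbb E\,\bar\xi\cdot\bar\zeta$ and $\kappa\to\infty$, the last term of $\Gamma$ is negligible.

*The remaining term.* Write $x=\varsigma ae_i+x'$ and $y=\varsigma be_i+y'$. Given $\omega$, the vectors $x'$ and $y'$ are centred. Their covariance matrices are diagonal, with entries at most $3/d$ and $3/(mQ)$ respectively. Split $x'=x'_{\rm in}+x'_{\rm out}$ into its parts inside and outside block $I$. Then
$$
(\xi\cdot y)(x\cdot\zeta)=(\xi\cdot y)\,\varsigma a\zeta_i+\varsigma b\xi_i\,(x'\cdot\zeta)+(\xi\cdot y')(x'_{\rm out}\cdot\zeta)+(\xi\cdot y')(x'_{\rm in}\cdot\zeta).
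$$
We show that $d$ times the expectation of each summand is negligible.

(i) By conditional independence we may replace $\xi$ by $\bar\xi$. We have $d\,\mathbb E(a\zeta_i)^2\le d\,\mathbb E(x\cdot\zeta)^2=O(\mathsf V_*)$. Moreover,
$$
d\,\mathbb E(\bar\xi\cdot y)^2\le d\,\mathbb E\bar\xi_i^2+\frac{3d}{mQ}\mathbb E|\bar\xi|^2,
$$
which is negligible by (23).

(ii) Here we may replace $\zeta$ by $\bar\zeta$. We have $d\,\mathbb E(b\xi_i)^2\le\mathsf V_*$ and $d\,\mathbb E(x'\cdot\bar\zeta)^2\le9\mathsf V/m$.

(iii) By conditional independence and Cauchy–Schwarz, the square of this contribution is at most
$$
\mathsf V\cdot\frac{3d^2}{mQ}\;\mathbb E\sum_{l\in I,\,j\notin I}\mathbb E[\xi_lx_j\mid\omega]^2 .
$$
For each block, apply (18) to $f_{lj}=\mathbb E[\xi_lx_j\mid x_I]$. Bessel's inequality gives $\sum_{j\notin I}\mathbb Ef_{lj}^2\le\mathbb E\xi_l^2/d$. The display is therefore at most $\mathsf V\,(3d|T_2|^2+9\mathsf V/m)$.

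(iv) Let $L$ and $L'$ be the lines of $x$ and $y$ in block $I$. They are uniform among the $dn_rn_b$ intersecting red–blue pairs. Define the Walsh coefficients
$$
f_l(L;S)=\mathbb E\Big[\xi_l\prod_{j\in S}\frac{x_j}a\,\Big|\,L\Big],\qquad h_j(L';S)=\mathbb E\Big[\zeta_j\prod_{l\in S}\frac{y_l}b\,\Big|\,L'\Big],
$$
where $S$ is a subset of the line and the subscript ranges over the line's block. Bessel's inequality gives $\|f\|_2^2\le Qn_r\mathsf V$ and $\|h\|_2^2\le BQn_b\mathsf V$. Hence

$$
\frac{ab}{n_rn_b}\|f\|_2\|h\|_2\le\frac{3\mathsf V}m .\tag{24}
$$

The two sign patterns share only the sign at $\{i\}=L\cap L'$. So the contribution equals
$$
\frac{ab}{n_rn_b}\sum_{L,L'}\ \sum_{j\in L\setminus i,\ l\in L'\setminus i}\Big[f_l(L;\{j\})\,h_j(L';\{l\})+f_l(L;\{i,j\})\,h_j(L';\{i,l\})\Big].
$$
Two points determine at most one line, so each coefficient occurs at most twice among the second products. By (24), their total is $O(\mathsf V/m)$.

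For fixed $j,l$, the first products form a bilinear form with matrix $\mathbf A_{jl}$, after extending $f$ and $h$ by zero to the other colour. By (b) and (24), replacing each $\mathbf A_{jl}$ by $\frac mQ\mathbf 1\mathbf 1^\top$ changes the total by $o(\mathsf V)$. Finally,
$$
\sum_{L\ni j}f_l(L;\{j\})=\frac{Qn_r}{2a}(T_2)_{lj}.
$$
By Cauchy–Schwarz, the rank-one part is at most $\sqrt d\,|T_2|\sqrt{\mathsf V}$, which is negligible.

**Conclusion of the proof.** Part 5 and (20) give $\Gamma\ge(1-t-o(1))\mathsf V-d^{o(1)}\mathsf T$. By (22), $\alpha d^{o(1)}\mathsf T=o(1)\|u\|_H^2$. So (21) yields
$$
\ddot F\ge\tfrac12(1-t)\,\alpha\kappa\,\mathsf V
$$
for all large $Q$, uniformly in $N$.

Fix such a $Q$. The misalignment has nonnegative second derivative, because it is minimal at $Z^*$. Since $\pi_i=e^\beta/(MNK\mu_Z(z_i))$, the correction in (8) satisfies $|\ddot\Lambda|\le c(d,A)\mathsf V/N$. For large $N$, the Hessian of $\mathcal L_\beta$ is therefore positive definite on a complement of the global rotations. ∎

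### C.2 Proof of Corollary 6 (Exponential Benefit of Annealing)

By Theorem 5, the rotation orbit of $Z^*$ is a compact, nondegenerate manifold of local minima. Let $U^*=U(Z^*)$. On a small tubular neighbourhood of the orbit, we have $\mathcal E_\beta\ge1/d$ and $|\nabla U|^2\ge c_1(U-U^*)\ge0$ for some $c_1>0$. On its boundary, $U\ge U^*+h$ for some $h>0$.

Let $\Phi=e^{(U-U^*)/(2\varepsilon)}$. Inside the neighbourhood, the generator of (2) maps $\Phi$ to
$$
\Phi\Big(\frac12\sum_i\Delta_iU-\frac{|\nabla U|^2}{4\varepsilon}\Big)\le\Phi\Big(c_2-\frac{c_1}2\log\Phi\Big)\le c_3,
$$
with constants independent of $\varepsilon$. By Dynkin's formula, the probability of leaving by time $t$ is at most $(1+c_3t)e^{-h/(2\varepsilon)}$. This proves the first claim, with $c=h/4$.

For the second claim, apply Theorem 4 with $\beta_0=\beta_d$, $\beta_1=\beta$ and $T=T_0/\varepsilon$, raising the inverse temperature during $[T,T+1]$. Its bound is below $e_0$ once $T_0$ and $N$ are large and $\varepsilon$ is small. ∎
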